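\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{conjecture}[lemma]{Conjecture}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Scaling Prior Knowledge for $\ell_1$-Minimization:\\ A Square Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A student who learns a class of sparse linear systems by matrix factorization obtains her prior knowledge $X$ only up to the lengths of its columns. The success of $\ell_1$-minimization depends on these lengths, and Welper's learning trees assume a subroutine that restores them. We ask whether an efficient one exists.

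Suppose that $AX$ has the restricted isometry property (RIP) of order $t$ after an unknown column scaling and an unknown preconditioning. A linear program then finds a scaling with the null space property of order proportional to $\sqrt t$. We prove that, under the planted clique conjecture, no polynomial time algorithm reaches order $t^{1/2+\epsilon}$. Under the same conjecture, it is hard to tell RIP matrices of order $t$ from matrices on which $\ell_1$-minimization fails at sparsity $t^{1/2+\epsilon}$. If only a stable null space property is promised, reaching order $t^\epsilon$ is $NP$-hard. For random problems, in contrast, the student can find a scaling without any loss of order.
\end{abstract}

\section{Introduction}

Let $A\in\real^{m\times n}$, and suppose that the sparsest solution of $Ax=b$ has the form $x=Xz$, with a matrix $X\in\real^{n\times p}$ of prior knowledge and a $t$-sparse vector $z$. Put $M=AX$. The convex program
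\begin{equation}\label{eq:l1}
  \min_{z\in\real^p}\|z\|_1\quad\text{subject to}\quad Mz=b
\end{equation}
recovers all such $z$ if and only if $M$ has the \emph{null space property (NSP) of order $t$}, that is, $\|v_S\|_1<\frac12\|v\|_1$ whenever $0\ne v\in\ker M$ and $|S|\le t$. This is usually deduced from the \emph{$(t,\delta)$-RIP},
\[
  (1-\delta)\|z\|_2\le\|Mz\|_2\le(1+\delta)\|z\|_2\qquad\text{for all $t$-sparse }z,
\]
which for small $\delta$ gives the NSP of order $t/2$ \cite{FR}.

In the curricula of Welper \cite{W23}, a student acquires $X$ by factoring a matrix of solved exercises. A factorization determines the columns of $X$ only up to order and scalar multiples. The multiples do not affect sparsity, but they do affect \eqref{eq:l1}. The training algorithm therefore ends with a subroutine \textsc{Scale}, which has to choose column lengths so that the NSP holds.

If some scaling of $M$ has the RIP, it suffices to normalize the columns. However, the tree construction yields the RIP only for $TAX$, with a preconditioner $T$ known to the teacher alone \cite[Corollary A.13]{W23}. The program \eqref{eq:l1} does not depend on $T$, but the column norms do. An implementation of \textsc{Scale} thus remains among the hypotheses of \cite[Definition 3.4, Proposition 4.2]{W23}. We ask:
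\begin{quote}
\emph{If a good scaling exists, how good a scaling can the student compute?}
\end{quote}
The answer depends on what is promised about the unknown diagonal scaling $D$.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Promise of order $t$ & Problems to solve & Order in polynomial time\\
\midrule
$MD$ has the RIP & all & $\sim t$, by normalization\\
$TMD$ has the RIP & all & $\sim\sqrt t$, not $t^{1/2+\epsilon}$ (planted clique)\\
$MD$ has a stable NSP & all & not $t^\epsilon$ (unless $P=NP$)\\
$MD$ has the NSP & random & $t$\\
\bottomrule
\end{tabular}
\end{center}
The algorithms, in Section \ref{sec:easy}, are short applications of known techniques. The main result is the lower bound in the second row, in Section \ref{sec:sqrt}. The third row is the subject of Section \ref{sec:np}.

\paragraph{Weighted $\ell_1$-Minimization}
Scaling columns is the same as weighting the $\ell_1$-norm. Weights are commonly derived from an estimate of the support, see e.g.\ \cite{MS}. Here they depend on the matrix alone and must serve all supports. Juditsky and Nemirovski \cite{JN} optimize such weights for a verifiable sufficient condition, and observe that this condition cannot certify orders much beyond $\sqrt m$ for wide matrices. Our lower bound concerns all efficient algorithms, including those that certify nothing about their output.

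\paragraph{Certification}
Computing RIP and NSP constants is $NP$-hard \cite{TP}. For the RIP, hardness with constant gaps is shown in \cite{Weed} and, under the small set expansion hypothesis, in \cite{NW}. The reductions from planted clique and planted dense subgraph in \cite{KZ,WBP} violate the upper isometry bound, which need not harm $\ell_1$-minimization. For the lower isometry bound of Gaussian matrices, \cite{DKWB} gives evidence of a square root barrier from low degree polynomials. Theorem \ref{th:cert} derives such a barrier, for structured matrices, from the ordinary planted clique conjecture, with instances on which \eqref{eq:l1} actually fails.

\paragraph{Preconditioning}
The closest earlier work known to us is by Kelner, Koehler, Meka and Rohatgi \cite{KKMR}. They rescale correlated Gaussian covariates for the Lasso at a quadratic cost in the sparsity, and identify a hidden sparse near dependency as the obstruction. Their lower bound rests on a conjecture about sparse PCA with an almost critical negative spike. Our obstruction is of the same kind, but we produce it from a clique. Hidden row weights, unlike hidden column weights, cost little \cite{KLLST}. Preconditioners for prediction on random supports are constructed in \cite{CMS}.

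\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $v_S$, $M_S$ for the entries of $v$ and the columns of $M$ in $S$. The constants in $\lesssim$, $\gtrsim$, $\sim$ may depend on the fixed parameters $\delta,\epsilon,\rho$. \emph{Weights} are vectors $w\in\real^p$ with positive entries, and
\[
  \|v\|_w=\sum_j w_j|v_j|,\qquad
  \theta_k(M,w)=\max_{0\ne v\in\ker M,\ |S|\le k}\frac{\|v_S\|_w}{\|v\|_w},
\]
with $\theta_k=0$ if the kernel is trivial. The weights \emph{have order $k$} if $\theta_k(M,w)<\frac12$. Equivalently, $M\operatorname{diag}(w)^{-1}$ has the NSP of order $k$. Inputs of algorithms are rational.

\section{Easy Scaling Problems}\label{sec:easy}

\subsection{Scaling with a Hidden RIP}

The following property describes $AX$ as the student finds it after the factorization. It is unaffected by permutations and non-zero multiples of the columns.

\begin{definition}
$M$ has a \emph{hidden $(t,\delta)$-RIP} if $TMD$ has the $(t,\delta)$-RIP for some invertible $T$ and some positive diagonal $D$.
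\end{definition}

\begin{proposition}\label{prop:sqrt}
Let $M$ have a hidden $(t,\delta)$-RIP with $\delta<1$, and put $\kappa=\frac{1+\delta}{1-\delta}$. For integers
\[
  1\le r\le k<\frac{\sqrt{rt}}{2\kappa},
\]
weights of order $k$ can be computed by a linear program with $m(2p)^{O(r)}$ variables and constraints.
\end{proposition}

The proof is in Appendix \ref{app:sqrt}. For $r=1$, the program is essentially one of those in \cite{JN}, and it gives order $\sim\sqrt t$ in polynomial time.

\begin{remark}\label{rem:tree}
A learnable tree needs the NSP of order $\sqrt2\,t$ for the concatenated children of each node. If this concatenation, multiplied by $A$, has a hidden RIP of order larger than $8\kappa^2t^2$, then Proposition \ref{prop:sqrt} implements \textsc{Scale}.
\end{remark}

\subsection{Scaling for Random Problems}

Whether weighted $\ell_1$-minimization recovers $z$ depends only on the sign pattern of $z$. The student can therefore practice on patterns of her own making.

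\begin{proposition}\label{prop:random}
Suppose that $M$ admits weights of order $t$. Let $\sigma_1,\dots,\sigma_q,\sigma$ be independent samples from any distribution on the $t$-sparse vectors in $\{0,\pm1\}^p$. From $M$ and $\sigma_1,\dots,\sigma_q$ one can compute weights $w$ in polynomial time such that, with probability at least $1-p/(q+1)$, every $z$ with sign pattern $\sigma$ is the unique minimizer of $\|z'\|_w$ subject to $Mz'=Mz$.
\end{proposition}

The proof, in Appendix \ref{app:random}, is the scenario argument of \cite{CC}. For uniform supports with symmetric signs, the student can draw the samples without knowing how the factorization has permuted and scaled her columns.

\section{The Square Root Barrier}\label{sec:sqrt}

\subsection{Results}

We use the planted clique conjecture in the following standard form. See \cite{HS} for its relation to other forms.

\begin{conjecture}\label{conj:pc}
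Fix $\eta\in(0,\frac12)$. Consider the random graph $G(n,\frac12)$, and the same graph with a clique added on $\lceil n^{1/2-\eta}\rceil$ uniformly chosen vertices. Every randomized polynomial time algorithm accepts the two with probabilities that differ by $o(1)$.
\end{conjecture}

In the next two theorems, algorithms may be randomized with error probability $o(1)$.

\begin{theorem}\label{th:main}
Fix $\delta\in(0,1)$ and $\epsilon>0$, and assume Conjecture \ref{conj:pc}. No polynomial time algorithm computes weights of order $t^{1/2+\epsilon}$ for every pair $(M,t)$ such that $M$ has a hidden $(t,\delta)$-RIP. This remains true if $M$ has at most $t^{1+\epsilon}$ rows.
\end{theorem}

Thus the exponent $2$ in Remark \ref{rem:tree} is optimal for any general implementation of \textsc{Scale}. The first half of the proof gives a statement that does not mention scaling.

\begin{theorem}\label{th:cert}
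Fix $\delta\in(0,1)$ and $\epsilon>0$, and assume Conjecture \ref{conj:pc}. No polynomial time algorithm distinguishes matrices with the $(t,\delta)$-RIP from matrices that lack the NSP of order $t^{1/2+\epsilon}$.
\end{theorem}

This exponent is optimal as well, because the linear program of Proposition \ref{prop:sqrt}, with all weights equal, certifies order $\sim\sqrt t$ for every RIP matrix.

\subsection{Construction Idea}

A clique gives an all-ones block $I\times Q$ in an $N\times N$ sign matrix. This is an alignment of columns, whereas a failure of the NSP is a cancellation. To pass from one to the other, we form entrywise products of a fixed number of columns. In a random matrix, the products have the RIP of order almost $N$. In a planted matrix, the products of columns from $Q$ equal one on $I$ and are very nearly unbiased elsewhere. A combination of them with $\ell_1$-norm at most $2$ is then \emph{exactly} the indicator of $I$. A block Hadamard transform, which plays the role of reflection cloning in \cite{BBH}, enlarges the $\ell_1$-norm of this indicator while keeping it sparse. This proves Theorem \ref{th:cert}.

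The resulting matrix is easy to repair without finding the clique: one raises the weights of all product columns by a small power of $N$. To prevent this, we arrange many such matrices in a tree of constant depth, in which the product columns of one level share their weights with the vulnerable columns of the next. A random projection limits the total growth of the weights from root to leaf. Hence any good scaling forgoes the repair at a constant fraction of the places on some level. If we hide a clique in such a place, the weights must be correlated with it, and we detect the correlation with the help of one marked row and one marked column. The details are in Appendices \ref{app:block} and \ref{app:main}.

\section{Scaling without RIP}\label{sec:np}

The definition of a learnable tree asks only for the NSP. Under this promise no power of $t$ can be reached, even if the NSP holds with an arbitrarily large constant margin.

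\begin{theorem}\label{th:np}
Fix $\rho\in(0,\frac12)$ and $\epsilon\in(0,1)$. Call $(M,t)$ \emph{scalable} if $\theta_t(M,w)\le\rho$ for some weights $w$. Unless $P=NP$, no deterministic polynomial time algorithm
\begin{enumerate}
\item computes weights of order $t^\epsilon$ for every scalable pair, or
\item distinguishes scalable pairs from pairs that have no weights of order $t^\epsilon$.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:np}, couples two formulas in a cycle of inequalities between weights. A good scaling exists when at least one formula is unsatisfiable, and every good scaling points to such a formula.

\section{Conclusion}

Under the stated complexity assumptions, the column lengths of $X$ are a part of the prior knowledge that the student cannot reconstruct from $A$ and the column directions. She can accept a quadratic loss in sparsity, or settle for random problems. Otherwise the lengths have to be taught, for example by presenting the correctly scaled columns of $AX$ as additional right hand sides. Some questions remain:
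\begin{itemize}
\item Our hard instances are specially built (take $A=M$ and $X=I$). The theorems do not say that the particular random classes of \cite{W23} are hard to scale.
\item We do not know whether Conjecture \ref{conj:pc} can be replaced by $P\ne NP$ in Theorem \ref{th:main}.
\item The lower bounds concern one scaling for a whole class. They do not exclude solvers that adapt the weights to each right hand side.
\end{itemize}

\appendix

\begin{thebibliography}{99}\small
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BBH} M.~Brennan, G.~Bresler, W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{CC} G.~Calafiore, M.~Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.} 102, 2005.
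\bibitem{CMS} G.~Chandrasekaran, R.~Meka, K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.
\bibitem{DeV} R.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23, 2007.
\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~Wein, A.~Bandeira. The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem{FR} S.~Foucart, H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GTW} A.~Gupta, K.~Talwar, D.~Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. \emph{STOC}, 2013.
\bibitem{HS} S.~Hirahara, N.~Shimizu. Planted clique conjectures are equivalent. \emph{STOC}, 2024.
\bibitem{JN} A.~Juditsky, A.~Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. \emph{Math. Program.} 127, 2011.
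\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem{KLLST} J.~Kelner, J.~Li, A.~Liu, A.~Sidford, K.~Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.
\bibitem{KZ} P.~Koiran, A.~Zouzias. Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{MS} H.~Mansour, R.~Saab. Recovery analysis for weighted $\ell_1$-minimization using a null space property. arXiv:1412.1565.
\bibitem{NW} A.~Natarajan, Y.~Wu. Computational complexity of certifying restricted isometry property. \emph{APPROX/RANDOM}, 2014.
\bibitem{Sel} A.~Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Math. Systems Theory} 13, 1979.
\bibitem{TP} A.~Tillmann, M.~Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. arXiv:1205.2081.
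\bibitem{WBP} T.~Wang, Q.~Berthet, Y.~Plan. Average-case hardness of RIP certification. \emph{NIPS}, 2016.
\bibitem{Weed} J.~Weed. Approximately certifying the restricted isometry property is hard. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{W23} G.~Welper. Learning trees of $\ell_0$-minimization problems. arXiv:2302.02548.
\end{thebibliography}

\section{Details and Proofs}

\subsection{Hidden RIP: Proposition \ref{prop:sqrt}}\label{app:sqrt}

The program asks for $w\in\real^p$ and, for each $r$-sparse $\sigma\in\{0,\pm1\}^p$, a vector $y_\sigma\in\real^m$ with
\begin{equation}\label{eq:lp}
  |w_j\sigma_j-(M^\top y_\sigma)_j|\le\frac{r}{2k}w_j-1\qquad\text{for all }j.
\end{equation}
Any solution has positive $w$. For $0\ne v\in\ker M$ and $|S|\le r$, let $\sigma$ be the sign pattern of $v_S$. Then
\[
  \|v_S\|_w=\sum_j\big(w_j\sigma_j-(M^\top y_\sigma)_j\big)v_j<\frac r{2k}\|v\|_w.
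\]
The $k$ largest terms of $\|v\|_w$ sum to at most $k/r$ times the $r$ largest, so $w$ has order $k$.

For feasibility, let $M'=TMD$ have the RIP and let $v\in\ker M'$. Split $v$ into consecutive groups $v_0,v_1,\dots$ of $t$ entries, in order of decreasing magnitude. Then $\|v_i\|_2\le\|v_{i-1}\|_1/\sqrt t$ for $i\ge1$, and
\[
  (1-\delta)\|v_0\|_2\le\|M'v_0\|_2\le\sum_{i\ge1}\|M'v_i\|_2\le(1+\delta)\|v\|_1/\sqrt t.
\]
The assumptions imply $r\le t$. By the Cauchy--Schwarz inequality, the weights $w^*_j=1/D_{jj}$ therefore satisfy
\[
  \theta_r(M,w^*)\le\theta:=\kappa\sqrt{r/t}<\frac r{2k}.
\]
So the functional $v\mapsto\sum_jw_j^*\sigma_jv_j$ has norm at most $\theta$ on $(\ker M,\|\cdot\|_{w^*})$. A norm preserving extension to $\real^p$ gives $y_\sigma$ with $|w^*_j\sigma_j-(M^\top y_\sigma)_j|\le\theta w_j^*$. A large multiple of $w^*$ and the $y_\sigma$ solves \eqref{eq:lp}. \qed

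\subsection{Random Problems: Proposition \ref{prop:random}}\label{app:random}

For a pattern $\sigma$ with support $S$, let $W(\sigma)$ be the polyhedron of all $w$ for which some $y$ satisfies
\[
  (M^\top y)_j=\sigma_jw_j\quad(j\in S),\qquad |(M^\top y)_j|\le w_j-1\quad(j\notin S).
\]
A vector with pattern $\sigma$ is the unique weighted $\ell_1$-minimizer if and only if $M_S$ is injective and some positive multiple of $w$ lies in $W(\sigma)$ \cite[Theorems 4.26, 4.30]{FR}. Hence, by assumption, all $M_S$ with $|S|\le t$ are injective, and the finitely many $W(\sigma)$ have a common point $w\ge\one$. The student returns the point of least Euclidean norm in $\{w\ge\one\}\cap W(\sigma_1)\cap\dots\cap W(\sigma_q)$. This is a convex quadratic program, and she succeeds if its solution lies in $W(\sigma)$.

Let $\hat w$ be the solution for all $q+1$ samples. The $q+1$ polyhedra have a common point, but none in the convex set $\{w\ge\one:\|w\|_2<\|\hat w\|_2\}$. By Helly's theorem, at most $p$ of them already have no common point in this set. Removing any other sample leaves the unique solution $\hat w$ unchanged, so the removed constraint is still satisfied. The claim follows because the samples are exchangeable. \qed

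\subsection{From Cliques to Kernel Vectors: Theorem \ref{th:cert}}\label{app:block}

We may assume that $\epsilon\le\frac12$ is rational. Put $\eta=\epsilon/20$ and fix a rational $0<\delta_0\le\delta/6$. Let $N\to\infty$ through powers of $4$; ``with high probability'' means $1-o(1)$. Let $\ell$ be a power of $4$ and $t$ an integer with
\[
  N^{6\eta}\le\ell<4N^{6\eta},\qquad t=\lfloor N^{1-\eta}\rfloor.
\]
Divide $[N]$ into \emph{blocks} of $\ell$ consecutive indices. Let $H$ be the orthogonal block diagonal matrix whose blocks are Hadamard matrices divided by $\sqrt\ell$.

\subsubsection{Arrays with a Marked Row and Column}

An \emph{array} $G$ consists of $24$ matrices $G^\nu\in\{\pm1\}^{2N\times N}$. Let $I\subset[N]$ and $Q=Q_1\times\dots\times Q_{24}\subset[N]^{24}$ be non-empty. A random array is \emph{$(I,Q)$-planted} if
\[
  G^\nu_{ij}=\sigma_i^\nu\tau_j^\nu\qquad\text{for } i\in I,\ j\in Q_\nu,
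\]
where the $\sigma_i^\nu$, the $\tau_j^\nu$ and all remaining entries are independent uniform signs.

\begin{lemma}\label{lem:array}
A graph on $25(N-1)$ vertices can be transformed, in randomized polynomial time, into an array $G$ and marks $i_0\in[N]$, $J_0\in[N]^{24}$ with the following properties for the two distributions of Conjecture \ref{conj:pc}.
\begin{enumerate}
\item Without a planted clique, $G$, $i_0$, $J_0$ are independent and uniform.
\item With a planted clique, there are random $I,Q$ such that, conditionally on them, $G$, $i_0$, $J_0$ are independent, $G$ is $(I,Q)$-planted, and $i_0$, $J_0$ are uniform in $I$, $Q$. With high probability, $|I|,|Q_\nu|\sim N^{1/2-\eta}$ and all but $o(|I|)$ elements of $I$ are the only element of $I$ in their block.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the vertices into parts $V_0,\dots,V_{24}$ of size $N-1$. For each $\nu$, take the adjacency matrix between $V_0$ and $V_\nu$, with $+1$ for edges and $-1$ otherwise. Append a row and a column of ones. Multiply all rows and columns by uniform signs, drawn independently for each $\nu$. Apply one common random permutation to the rows, and independent random permutations to the columns of the $24$ matrices. The marks are the new positions of the appended row and columns. Finally, add $N$ uniformly random rows at the bottom of each matrix.

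Let $I$ and $Q_\nu$ consist of the marks and the clique vertices, if any. Condition on the clique, the permutations and the signs on $I$ and $Q_\nu$. An entry of the marked row outside $Q_\nu$ is randomized by its column sign. An entry of the marked column outside $I$ is randomized by its row sign. Every other entry outside $I\times Q_\nu$ carries an independent random bit of its own. So $G$ is $(I,Q)$-planted wherever the marks are, and the permutations make the marks uniform in $I$ and $Q$. If there is no clique, then $|I|=|Q_\nu|=1$ and the planted law is the uniform one.

The sizes are hypergeometric up to an additive $1$ and concentrate. Given $|I|$, an element of $I$ shares its block with another with probability $O(|I|\ell/N)=o(1)$. Markov's inequality finishes the proof.
\end{proof}

Let $I^+$ be the union of the blocks that meet $I$. For the typical sizes in the lemma and large $N$,
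\begin{equation}\label{eq:sizes}
  2|I^+|\le2\ell|I|\le t^{1/2+\epsilon}\le t,\qquad
  \ell|I|\cdot\frac{\delta_0}{\sqrt{\ell N}}\gtrsim N^{2\eta}.
\end{equation}

\subsubsection{The Product Matrix}

Define $\Psi\in\{\pm1\}^{2N\times N^{24}}$ by $\Psi_{iJ}=\prod_\nu G^\nu_{ij_\nu}$ for $J=(j_1,\dots,j_{24})$. Let $\Psi^+$ and $\Psi^-$ consist of its first and last $N$ rows, and set
\[
  K(G)=\begin{bmatrix} I_N & -\delta_0H\Psi^+/\sqrt N\\ 0&\Psi^-/\sqrt N\end{bmatrix}.
\]
This rational matrix acts on pairs $(h,u)\in\real^N\times\real^{N^{24}}$.

\begin{lemma}\label{lem:null}
If $G$ is uniform, then with probability $1-N^{-\omega(1)}$,
\[
  (1-3\delta_0)\|(h,u)\|_2\le\|K(G)(h,u)\|_2\le(1+3\delta_0)\|(h,u)\|_2
\]
for all $h$ and all $2t$-sparse $u$.
\end{lemma}

\begin{proof}
The columns of $\Psi$ are distinct multilinear monomials, evaluated at independent uniform points of $\{\pm1\}^{24N}$. These monomials are orthonormal and bounded by one. By Theorem \ref{th:bos}, both $\Psi^\pm/\sqrt N$ have the $(2t,\delta_0)$-RIP with the stated probability. The upper right block of $K(G)$ then changes the norm by at most $\delta_0(1+\delta_0)\|u\|_2\le2\delta_0\|u\|_2$.
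\end{proof}

The next lemma provides kernel vectors that avoid any given small part of $Q$. We will use this to avoid large weights.

\begin{lemma}\label{lem:planted}
Let $G$ be $(I,Q)$-planted with all $|Q_\nu|\ge N^{1/3}$. With high probability, for every $U\subset Q$ with $|U|\ge\frac{15}{16}|Q|$ there is a vector $(h,u)\in\ker K(G)$ with
\[
  \supp u\subset U,\qquad \|u\|_1\le2,\qquad \supp h\subset I^+,
\]
and with $|h_i|=\delta_0/\sqrt{\ell N}$ throughout every block that contains exactly one element of $I$.
\end{lemma}

\begin{proof}
Put $\sigma_i=\prod_\nu\sigma_i^\nu$ and $\tau_J=\prod_\nu\tau^\nu_{j_\nu}$, so that $\Psi_{iJ}=\sigma_i\tau_J$ on $I\times Q$. For $i\in[2N]\setminus I$, define the function $\xi_i(J)=\tau_J\Psi_{iJ}$ on $Q$, and let $\xi_0=1$. These are at most $2N$ functions, collected in a vector $\xi$. In this proof $\E$ is the average over $J\in Q$.

If $R\subset[2N]\setminus I$ has between one and four elements, then $\E\prod_{i\in R}\xi_i$ is a product of $24$ averages, each of at least $N^{1/3}$ independent uniform signs. By Hoeffding's inequality and a union bound over $R$, with high probability all these averages have absolute value at most $N^{-1/8}$. On this event,
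\[
  \Big|\E\prod_{i\in R}\xi_i\Big|\le N^{-3}\qquad\text{for all such }R.
\]
Let $f=\langle y,\xi\rangle$ with $\|y\|_2=1$. If the $\xi_i$, $i\ne0$, were independent uniform signs, we would have $\E f^2=1$ and $\E f^4\le3$. Expanding the powers shows that the true values differ from these moments by at most $N^{-3}\|y\|_1^4\le4/N$. Hence $\E f^2\ge\frac34$ and $\E f^4\le4$, and the Cauchy--Schwarz inequality gives
\[
  \E[f^2\one_U]\ge\tfrac34-\sqrt{4/16}=\tfrac14 .
\]
Thus all eigenvalues of $\Sigma=\E[\xi\xi^\top\one_U]$ are at least $\frac14$.

Now take $f=\langle\Sigma^{-1}e_0,\xi\rangle$, and let $u_J=\tau_Jf(J)/|Q|$ for $J\in U$ and $u_J=0$ otherwise. Since $\E[\xi f\one_U]=e_0$, we have $(\Psi u)_i=\sigma_i$ for $i\in I$ and $(\Psi u)_i=0$ for all other $i$. Moreover,
\[
  \|u\|_1^2=\big(\E[|f|\one_U]\big)^2\le\E[f^2\one_U]=(\Sigma^{-1})_{00}\le4.
\]
As $\Psi^-u=0$, the vector $h=\delta_0H\Psi^+u/\sqrt N$ has the required properties.
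\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cert}]
Map the graph to $K(G)$. Without a clique, this matrix has the $(t,\delta)$-RIP with high probability, by Lemma \ref{lem:null}. With a clique, Lemma \ref{lem:planted} for $U=Q$ and \eqref{eq:sizes} give, with high probability, a kernel vector with $|\supp h|\le t^{1/2+\epsilon}$ and $\|h\|_1>2\ge\|u\|_1$.
\end{proof}

\subsection{The Square Root Barrier: Theorem \ref{th:main}}\label{app:main}

We keep the parameters of Appendix \ref{app:block}. Suppose that an algorithm as in the theorem exists. We use it to test a graph for a planted clique.

\subsubsection{Construction of $M$}

Take a rooted tree of depth $L=\lceil1/\eta\rceil$ in which every inner node has $N^{23}$ children. We call the nodes \emph{cells}. Each cell $c$ has $N$ \emph{sites}, indexed by $[N]$. For an inner cell, we index the sites of all its children together by $[N]^{24}$. Each site has two coordinates of a vector $v\in\real^p$, which we write as
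\[
  v_+=u+h,\qquad v_-=u-h .
\]
Thus $p=N^{O(1)}$ and $\|v\|_2^2=2\|u\|_2^2+2\|h\|_2^2$. The \emph{weight of a site} is $w_++w_-$. If only one of $u,h$ is non-zero at a site, the contribution to $\|v\|_w$ is its absolute value times this weight, whichever of the two it is.

Let $h_c$ be the values of $h$ on $c$, and $u^c$ the values of $u$ on the children of $c$. Given an array $G_c$ for each inner cell, let $M_0v$ be the concatenation of
\[
  K(G_c)(h_c,u^c)\ \text{ for all inner cells }c,\qquad u\text{ on the root},\qquad h\text{ on the leaves}.
\]
Every entry of $u$ and of $h$ enters exactly one of these pieces.

Choose a depth uniformly from $\{0,\dots,L-1\}$, and then a uniform cell $c^*$ of this depth. Let $G_{c^*}$ be the array obtained from the graph by Lemma \ref{lem:array}, and let all other arrays be independent and uniform. With $m=N/16\le t^{1+\epsilon}$, put
\[
  M=\Pi M_0,
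\]
where $\Pi$ has $m$ rows and independent Gaussian entries of mean zero and variance $1/m$.

For the analysis, let $M_0^\circ$ and $M^\circ=\Pi M_0^\circ$ be obtained by resampling the planted entries of $G_{c^*}$, if there is a clique. These matrices are built from independent uniform arrays. Put $\gamma_j=2^{-10-7j}$. With high probability the following two statements hold.
\begin{enumerate}
\item[(P1)] $\sqrt2M^\circ$ has the $(2t,5\delta_0)$-RIP.
\item[(P2)] For every set of $(1-\gamma_0)N$ sites of the root and every $y\in\real^m$, there is a $v$ with $Mv=y$, $u=0$, and $h$ supported on these sites with $\|h\|_2\le\|y\|_2$.
\end{enumerate}
For (P1), Lemma \ref{lem:null} and a union bound over the cells show that $\sqrt2M_0^\circ$ has the $(2t,3\delta_0)$-RIP. The images of the $2t$-sparse vectors lie in at most $p^{2t}=e^{o(m)}$ subspaces of dimension $2t=o(m)$. By Theorem \ref{th:gauss}, $\Pi$ preserves norms on all of them up to a factor $1\pm\delta_0/2$.

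For (P2), note that $M_0$ maps the unit vectors for $h$ on the root to distinct standard basis vectors. So $M$ maps them to $N$ distinct columns of $\Pi$. By Theorem \ref{th:gauss} with $\tau=\sqrt N/4$, any fixed $(1-\gamma_0)N$ of these columns have $m$-th singular value at least $4\sqrt{1-\gamma_0}-2>1.9$, except with probability $2e^{-N/32}$. There are at most $(e/\gamma_0)^{\gamma_0N}\le e^{N/100}$ such sets.

Both estimates have a constant margin. They persist when $\Pi$ is rounded to polynomially many digits, so we may take $M$ rational.

\subsubsection{The Promise Holds in Both Cases}

Without a clique, $M=M^\circ$, and (P1) applies. With a clique, let $S$ consist of the coordinates of the sites $I^+$ of $c^*$. By \eqref{eq:sizes}, $|S|\le t$.

The difference $M_0-M_0^\circ$ acts only on $u^{c^*}$, which lives on the children of $c^*$. Hence $M_S=M_S^\circ$. Its non-zero rows are among the rows $I^+$ of the piece $K(G_{c^*})$. The standard basis vectors for these rows are the images under $M_0^\circ$ of the unit vectors for $h$ on the sites $I^+$ of $c^*$. Hence all columns of $M-M^\circ$ lie in the range of $M^\circ_S$. By (P1) and Lemma \ref{lem:hide}, $M$ has a hidden $(t,6\delta_0)$-RIP.

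In both cases, then, the algorithm returns weights $w$ of order $t^{1/2+\epsilon}$ with high probability. If it fails to return positive weights within its time bound, we set $w=\one$.

\subsubsection{The Test}

For a cell $c$ of depth $j$, let $E_c$ be its $\gamma_jN$ sites of largest weight, and let $\omega(c)$ be the least weight in $E_c$. For an inner cell, let $E_c'$ be the $2\gamma_{j+1}N^{24}$ sites of largest weight among the sites of its children, and let $\omega'(c)$ be the least weight in $E_c'$. Ties are broken by a fixed rule. Call an inner cell \emph{exposed} if
\[
  \omega'(c)\le N^\eta\omega(c).
\]
Let $j$ be the depth of $c^*$, choose $i_1$ uniformly from the block of the mark $i_0$, and compute
\begin{equation}\label{eq:test}
  \Delta=\one[c^*\text{ is exposed}]\left(\frac{\one[i_1\in E_{c^*}]-16\cdot\one[J_0\in E'_{c^*}]}{\gamma_j}-\frac12\right).
\end{equation}
We have $|\Delta|\le\Delta_0:=17/\gamma_L$, a constant. We show that $\E\Delta$ is at least a positive constant without a clique, and at most $o(1)$ with a clique. Accepting with probability $(1+\Delta/\Delta_0)/2$ then contradicts Conjecture \ref{conj:pc}.

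\paragraph{No clique.}
Assume (P1), (P2), and that $w$ has order at least one. A column $Me_k$ that belongs to a leaf has norm at most $2$. By (P2) it equals $Mv$ for a vector $v$ with $u=0$ and with $h$ supported on the root outside $E_{\rm root}$, where $\|h\|_1\le2\sqrt N$. The NSP for $e_k-v$ gives $w_k<2\sqrt N\omega({\rm root})$. Hence
\begin{equation}\label{eq:close}
  \omega(c)<4\sqrt N\,\omega({\rm root})\le N^{\eta L}\omega({\rm root})\qquad\text{for every leaf }c.
\end{equation}

Call a cell of depth $j$ \emph{high} if $\omega(c)\ge N^{\eta j}\omega({\rm root})$. The root is high, and by \eqref{eq:close} no leaf is. Let $c$ be a high inner cell of depth $j$ that is not exposed. On average, a child has a fraction $2\gamma_{j+1}$ of its sites in $E'_c$. So at least a fraction $\gamma_{j+1}$ of the children have at least $\gamma_{j+1}N$ sites in $E_c'$. These children satisfy $\omega\ge\omega'(c)>N^\eta\omega(c)$ and are high.

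It follows by backward induction that a uniformly random downward path from a high cell of depth $j<L$ meets an exposed cell with probability at least $\gamma_{j+1}\cdots\gamma_L$. The cell $c^*$ is distributed as a uniformly chosen inner cell on such a path from the root. By Lemma \ref{lem:array}, the variables $c^*,i_1,J_0$ are independent of each other and of $(M,w)$, and the last two are uniform. So $c^*$ is exposed with probability at least $\gamma_1\cdots\gamma_L/L-o(1)$. Given $c^*$ and $w$, the bracket in \eqref{eq:test} has mean
\[
  \frac{\gamma_j-32\gamma_{j+1}}{\gamma_j}-\frac12=\frac14 .
\]
Therefore $\E\Delta\ge\gamma_1\cdots\gamma_L/(4L)-o(1)$.

\paragraph{Planted clique.}
Condition on $c^*$, $I$, $Q$, the arrays, $\Pi$ and $w$. By Lemma \ref{lem:array}, the marks are still uniform in $I$ and $Q$. With high probability, the sets are typical in the sense of that lemma, Lemma \ref{lem:planted} applies, and $w$ has order $t^{1/2+\epsilon}$. We show that the conditional mean of $\Delta$ is then at most zero.

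We may assume that $c^*$ is exposed. Let $\phi$ and $\phi'$ be the conditional probabilities of $i_1\in E_{c^*}$ and $J_0\in E'_{c^*}$. If $\phi'\ge\frac1{16}$, then $\phi-16\phi'\le0$ and we are done.

Otherwise apply Lemma \ref{lem:planted} to $U=Q\setminus E'_{c^*}$. Use the resulting pair as $(h_{c^*},u^{c^*})$, and set all other entries of $h$ and $u$ to zero. This gives $v\in\ker M_0\subset\ker M$. Outside $S$, the vector $v$ lives on sites of weight at most $\omega'(c^*)$, so
\[
  \|v-v_S\|_w\le2\omega'(c^*)\le2N^\eta\omega(c^*).
\]
By the definition of $\phi$, at least $(\phi-o(1))\ell|I|$ sites of $E_{c^*}$ lie in blocks with exactly one element of $I$. With \eqref{eq:sizes},
\[
  \|v_S\|_w\gtrsim(\phi-o(1))N^{2\eta}\omega(c^*).
\]
Since $|S|\le t^{1/2+\epsilon}$, we have $\|v_S\|_w<\|v-v_S\|_w$. Hence $\phi=o(1)$, and the bracket in \eqref{eq:test} has negative mean for large $N$. Thus $\E\Delta\le o(1)$. \qed

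\subsection{Stable NSP: Theorem \ref{th:np}}\label{app:np}

\subsubsection{Comparing Two $\ell_1$-Seminorms}

The first lemma adapts the reduction from maximum cut to sparsest cut, see \cite{GTW}, and amplifies it by tensor powers.

\begin{lemma}\label{lem:gap}
Fix $\zeta>0$. A Boolean formula can be mapped in polynomial time to rational matrices $B,C$ with $\|Cu\|_1\le\|Bu\|_1$ for all $u$, such that:
\begin{enumerate}
\item If the formula is satisfiable, then $\|Cu\|_1=\|Bu\|_1=1$ for some $u$.
\item Otherwise $\|Cu\|_1\le\zeta\|Bu\|_1$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The PCP theorem \cite{ALMSS} and the standard reduction to not-all-equal 3SAT turn the formula into $s$ not-all-equal clauses with three literals each. The maximal number ${\rm opt}$ of satisfied clauses is $s$ in the first case and at most $(1-\gamma)s$ in the second, for an absolute constant $\gamma>0$.

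Let variable $i\ge1$ occur $d_i$ times, and give its literals the values $\pm u_i$. With an extra variable $u_0$, choose the rows of $B$ and $C$ so that
\begin{align*}
  \|Bu\|_1&=\sum_id_i\big(|u_0+u_i|+|u_0-u_i|\big)=6s|u_0|+2\sum_id_i(|u_i|-|u_0|)_+,\\
  \|Cu\|_1&=6s|u_0|+\sum_{\text{clauses }(l_1,l_2,l_3)}\big(|l_1-l_2|+|l_1-l_3|+|l_2-l_3|\big).
\end{align*}
Clipping all $u_i$ to $[-|u_0|,|u_0|]$ changes $\|Cu\|_1$ by at most $2\sum_id_i(|u_i|-|u_0|)_+$. On this cube, the convex function $\|Cu\|_1$ is maximal at a vertex. There a satisfied clause contributes $4|u_0|$ and any other clause contributes $0$. Hence
\[
  \|Cu\|_1\le\Big(1+\frac{2\,{\rm opt}}{3s}\Big)\|Bu\|_1,
\]
with equality for $u_0=1$ and an optimal assignment. After multiplying $C$ by $\frac35$, the constant is $\mu=1$ in the first case and $\mu\le1-2\gamma/5$ in the second.

Applying the inequality to one tensor factor at a time gives $\|C^{\otimes r}u\|_1\le\mu^r\|B^{\otimes r}u\|_1$, with equality at the tensor power of an extremal vector. A constant $r$ suffices.
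\end{proof}

\subsubsection{Construction of $M$}

Given two formulas $\varphi_1,\varphi_2$, apply Lemma \ref{lem:gap} with $\zeta=\rho^3/8$. Pad with zero rows so that $B_1,B_2$ have $d$ rows and $C_1,C_2$ have $k$ rows. Put $\mu_j=1$ if $\varphi_j$ is satisfiable and $\mu_j=\zeta$ otherwise. Choose integers $t,R$ and a prime $q$, all polynomially bounded, with
\[
  t\ge(2k)^{1/\epsilon},\qquad R\ge5t/\rho,\qquad q\ge R^3d^2 .
\]
Extend $C_j$ by zero rows to a matrix with rows indexed by $\mathbb Z_R$, and let $C_j^\sigma$ be its cyclic row shift by $\sigma\in\mathbb Z_R$. There are three levels of cells,
\[
  P_0=\mathbb F_q^2,\qquad P_j=P_{j-1}\times\mathbb Z_R\times[d]\quad(j=1,2).
\]

Since $|P_2\times\mathbb Z_R|\le q^3$, we can assign distinct polynomials of degree at most $2$ over $\mathbb F_q$ to the elements of $P_2\times\mathbb Z_R$. As in \cite{DeV}, let $F$ be the matrix whose columns are the indicators of their graphs in $P_0$, divided by $q$. We claim that
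\begin{equation}\label{eq:design}
  \|g_S\|_1\le\|Fg\|_1+\frac{2t}q\|g\|_1\qquad\text{for all $g$ and }|S|\le t.
\end{equation}
Let $y$ equal $\operatorname{sign}g_i$ at the points that lie on graph $i\in S$ and on no other graph from $S$, and let $y=0$ elsewhere. Two graphs share at most two points. So $(F^\top y)_i$ is within $2t/q$ of $\operatorname{sign}g_i$ for $i\in S$, and within $2t/q$ of $0$ otherwise. Now \eqref{eq:design} follows from $\langle F^\top y,g\rangle\le\|Fg\|_1$.

The kernel of $M$ is parametrized by a vector $g\in\real^{P_2\times\mathbb Z_R}$ and by vectors $u_{c,\sigma}$, for $c\in P_0\cup P_1$ and $\sigma\in\mathbb Z_R$. They determine a number $a_c$ and a vector $h_c\in\real^R$ for every cell:
\begin{align*}
  (a_c)_{c\in P_0}&=Fg,& (a_{(c,\sigma,l)})_{l\in[d]}&=B_ju_{c,\sigma}&&\text{for }c\in P_{j-1},\\
  (h_c)_{c\in P_2}&=g,& h_c&=\sum_\sigma C_j^\sigma u_{c,\sigma}&&\text{for }c\in P_{j-1}.
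\end{align*}
Let $M$ be a rational matrix whose kernel consists of the resulting vectors
\[
  v_{c,i,\pm}=a_c/R\pm h_{c,i},\qquad i\in\mathbb Z_R.
\]
Gaussian elimination produces $M$ in polynomial time.

\begin{lemma}\label{lem:exists}
If at least one formula is unsatisfiable, then $(M,t)$ is scalable.
\end{lemma}

\begin{proof}
Give all coordinates on level $j$ the weight $\lambda_j$, where $\lambda_0=1$ and $\lambda_j=2\mu_j\lambda_{j-1}/\rho$. Then $\lambda_2\le4\zeta/\rho^2=\rho/2$. Let $v\in\ker M$, denote restrictions to level $j$ by a superscript, and put $n_j=\|v^j\|_1$. The identity $|x+y|+|x-y|=2\max(|x|,|y|)$ and Lemma \ref{lem:gap} give
\[
  2\|a^j\|_1\le n_j,\qquad 2\|h^j\|_1\le n_j,\qquad \|h^{j-1}\|_1\le\mu_j\|a^j\|_1 .
\]
Let $|S|\le t$. In $\|v_S\|_w$, the terms $a_c/R$ contribute at most $\frac t{2R}\|v\|_w$, and each entry of $h$ occurs at most twice. Using \eqref{eq:design} on level $2$,
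\[
  \|v_S\|_w\le\frac t{2R}\|v\|_w+\lambda_0\mu_1n_1+\lambda_1\mu_2n_2+\lambda_2n_0+\frac{2t}q\lambda_2n_2 .
\]
The three middle terms add up to at most $\frac\rho2\|v\|_w$, and so do the two outer terms.
\end{proof}

For arbitrary weights, put $w(c)=\frac1R\sum_{i,\pm}w_{c,i,\pm}$ and $\omega_j=\max_{c\in P_j}w(c)$.

\begin{lemma}\label{lem:cycle}
If $w$ has order $2k$, then $\omega_2<\omega_0$, and $\omega_{j-1}<\omega_j$ whenever $\varphi_j$ is satisfiable.
\end{lemma}

\begin{proof}
Let $g$ be the unit vector at $(c,i)$, and let all other parameters vanish. The resulting kernel vector has two entries on level $2$. The rest lies on level $0$ and has weighted norm at most $\omega_0\|Fg\|_1=\omega_0$. So $w_{c,i,+}+w_{c,i,-}<\omega_0$. Averaging over $i$ gives $\omega_2<\omega_0$.

Now suppose that $\|C_ju\|_1=\|B_ju\|_1=1$. Take $c\in P_{j-1}$ and $u_{c,\sigma}=u$, and let all other parameters vanish. This kernel vector has at most $2k$ non-zero entries in $c$. The rest lies on level $j$ and has weighted norm at most $\omega_j$. Hence
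\[
  \sum_i(w_{c,i,+}+w_{c,i,-})\,|(C_j^\sigma u)_i|<\omega_j .
\]
Averaging over $\sigma$ gives $w(c)<\omega_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:np}]
Recall that $t^\epsilon\ge2k$. For the second claim, take $\varphi_1=\varphi_2$. If this formula is unsatisfiable, $(M,t)$ is scalable by Lemma \ref{lem:exists}. If it is satisfiable, weights of order $t^\epsilon$ would give $\omega_0<\omega_1<\omega_2<\omega_0$.

For the first claim, run the algorithm on $(M,t)$ for its allotted time. Select $\varphi_1$ if it returns weights with $\omega_0<\omega_1$, and select $\varphi_2$ otherwise. Suppose that exactly one formula is satisfiable, so that the algorithm succeeds. If it is $\varphi_1$, Lemma \ref{lem:cycle} gives $\omega_0<\omega_1$. If it is $\varphi_2$, it gives $\omega_1<\omega_2<\omega_0$. So the selected formula is satisfiable whenever at least one of the two is.

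Such a selector decides satisfiability \cite{Sel}: substitute both values for one variable, keep the selected formula, repeat for the remaining variables, and check the final assignment.
\end{proof}

\section{Technical Supplements}

The following lemma shows that a scaling can hide any defect in the span of a few columns.

\begin{lemma}\label{lem:hide}
Let $M^\circ$ have the $(t+|S|,\delta')$-RIP with $\delta'<1$. Suppose that $M_S=M_S^\circ$ and that all columns of $M-M^\circ$ lie in the range of $M_S$. Then $M$ has a hidden $(t,\delta)$-RIP for every $\delta>\delta'$.
\end{lemma}

\begin{proof}
The columns of $M_S$ are a basis of its range $V$. Let $P$ be the orthogonal projector onto $V^\perp$. Let $T_0$ vanish on $V^\perp$ and map the columns of $M_S$ to an orthonormal basis of $V$. For $\lambda>0$, put $T=P+\lambda T_0$, which is invertible, and let $D$ equal $1/\lambda$ on $S$ and $1$ elsewhere. Since $PM=PM^\circ$,
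\[
  TMD\ \longrightarrow\ \begin{bmatrix}T_0M_S& PM^\circ_{[p]\setminus S}\end{bmatrix}\qquad\text{as }\lambda\to0 .
\]
The two parts have orthogonal ranges, and the first is an isometry. For a $t$-sparse $z$ supported outside $S$,
\[
  \|PM^\circ z\|_2=\min_{\supp y\subset S}\|M^\circ(z+y)\|_2
\]
lies between $(1-\delta')\|z\|_2$ and $(1+\delta')\|z\|_2$. So the limit has the $(t,\delta')$-RIP, and a small $\lambda$ gives the claim.
\end{proof}

We have also used two standard results.

\begin{theorem}[{\cite[Theorem 12.31]{FR}}]\label{th:bos}
Let $\Psi\in\real^{N\times n}$ contain the values of $n$ functions, orthonormal with respect to a probability measure and bounded by one, at $N$ independent samples from this measure. There is an absolute constant $C_0$ such that, if $\delta\in(0,1)$ and $N\ge C_0\delta^{-2}s\ln^4n$, then $\Psi/\sqrt N$ has the $(s,\delta)$-RIP with probability at least $1-n^{-\ln^3n}$.
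\end{theorem}

\begin{theorem}[{\cite[Theorem 9.26]{FR}}]\label{th:gauss}
For $a\ge b$ and $\tau>0$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+\tau$ of $\sqrt a$, with probability at least $1-2e^{-\tau^2/2}$.
\end{theorem}

\end{document}
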